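\documentclass{amsart}
\usepackage{amssymb,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\title[Generalized Gaussian quadratures by bisection]{Generalized Gaussian
quadratures and shortest sums of exponentials by bisection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give an algorithm of polynomial cost for constructing quadratures
$$
\int_0^1 u_i \, d\mu \approx \sum_{j=1}^n w_j u_i(t_j), \quad \text{for} \quad
i = 1,\ldots,2n,
$$
where $u_1,\ldots,u_{2n}$ is any Chebyshev system of continuous functions. If
the grid of spacing $2^{-L}$ carries an exact positive rule, the algorithm finds
one supported on $n$ cells, and collapsing these cells approximates
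Kre\u{\i}n's Gaussian rule. It samples the functions at no more than $n^2L+4n$
points and performs $\mathcal{O}(n^6L^2)$ exact arithmetic operations, whatever
their smoothness or conditioning. For a strictly totally positive family with
prescribed tolerances, the same algorithm uses no more cells than the shortest
rule has nodes. As a consequence, for a normalized completely monotone function
on $[1,R]$ we compute a sum of exponentials with error at most
$\varepsilon+\eta$ that is no longer than the shortest real sum with error at
most $\varepsilon$. For $0<\eta\le\varepsilon$, the cost is polynomial in that
shortest length and in $\log(R/\eta)$. We also prove a lower bound on the
number of rounds of sampling needed by any deterministic method.
\end{abstract}

\maketitle

\section{Introduction and motivation}
\subsection{Introduction}
This paper concerns the computation of nodes $t_j$ and positive weights $w_j$
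such that
\begin{equation} \label{gauss}
\sum_{j=1}^n w_j u_i(t_j) = \int_0^1 u_i \, d\mu, \quad \text{for} \quad
i = 1,\ldots,2n.
\end{equation}
Kre\u{\i}n \cite{Krein} proved that a unique solution exists when
$u_1,\ldots,u_{2n}$ is a Chebyshev system and $\mu$ has a positive density.
These generalized Gaussian quadratures underlie many fast algorithms. They are
computed by Newton iteration combined with continuation or node elimination. The
methods work well in practice, but we know of no bound on their cost for a
general Chebyshev system.

In applications, \eqref{gauss} is usually a means to another end. One has a
family of integrands and a tolerance, and wants the rule with the fewest nodes.
This problem is not convex, and for arbitrary families it is NP-hard even when
the nodes are restricted to a finite set \cite{Natarajan}.

We show that a form of bisection solves both problems to any prescribed
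resolution: the first for all Chebyshev systems, and the second for all finite
strictly totally positive families. In exact arithmetic, the cost is polynomial
in the number of functions and in the number of bits of resolution. No
derivatives or initial guess are needed. The method rests on three facts.
\begin{enumerate}[\quad 1.]
\item Among the positive rules on a grid that meet the tolerances, the
lexicographically smallest one occupies the fewest cells.
\item On a mesh of $k$ points, with $M$ functions, this rule can be found by at
most $2kM$ exchanges of one point for another.
\item The computation on a coarse mesh singles out at most $M/2$ gaps. Unless
it has already produced the rule for the fine grid, one of these gaps contains a
node of that rule.
\end{enumerate}

\subsection{Relation to past work}
Ma, Rokhlin and Wandzura \cite{MRW} solved \eqref{gauss} by Newton's method with
continuation. The approach was developed by Yarvin and Rokhlin \cite{YR}, and by
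Bremer, Gimbutas and Rokhlin \cite{BGR}, whose procedure also handles many
families that are not Chebyshev systems. Huybrechs \cite{Huybrechs} follows a
path of canonical representations that is guaranteed to lead to the solution;
see \cite{BPZ} for a recent refinement. These works do not bound the number of
steps in terms of $n$ and the precision. Ryu and Boyd \cite{RB} formulate
Gaussian quadrature as a linear program over measures, which they discretize. A
direct discretization at resolution $2^{-L}$ has about $2^L$ variables.

Best approximations of completely monotone functions by sums of exponentials are
characterized by equioscillation, see Braess \cite{Braess}. For $1/r$ they have
been computed by a nonlinear Remez iteration that needs good starting values
\cite{BH,Hackbusch}. The method of Beylkin and Monz\'on \cite{BM} gives short
sums without a proof of minimality. We are not aware of an earlier algorithm for
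this problem with a polynomial bound on its cost.

Several of our ingredients are classical. The counting of sign changes comes
from Markov--Kre\u{\i}n theory and total positivity \cite{KarlinTP,KS}. Pairs of
adjacent points appear in Pr\'ekopa's treatment of discrete moment problems
\cite{Prekopa}. Our inner iteration is an exchange method in the tradition of
Remez and Stiefel \cite{Stiefel}, and it computes a discrete form of the
oscillating function in Karlin's representation theorem \cite{KarlinSnake}. The
analysis of the outer iteration uses Clarkson's observation \cite{Clarkson} that
the constraints violated by the solution of a subproblem include a member of the
optimal basis. Dyadic refinement for optimization over measures has been
analyzed under smoothness and nondegeneracy assumptions by Flinth, de Gournay
and Weiss \cite{FGW}. What we add is an exchange rule with a polynomial bound,
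and a way to select the gaps to refine without sampling inside them.

\subsection{Motivation}
Gimbutas, Marshall and Rokhlin \cite{GMR} evaluate the potential of charges on a
line by two sweeps that use an approximation
\begin{equation} \label{soe}
\Big| \frac1r - \sum_{j=1}^m w_j e^{-r t_j} \Big| \le \varepsilon, \quad
\text{for} \quad r \in [1,R].
\end{equation}
The far field then costs $\mathcal{O}(m)$ operations per charge. They show that
$m=\mathcal{O}(\log R \log \varepsilon^{-1})$ terms suffice, and note that
Kre\u{\i}n's theorem is the one step of their argument that is not constructive.
In computations they replace it by the procedure of \cite{BGR}. This raises two
questions: can that step be carried out with a guarantee, and can one compute
the shortest sum satisfying \eqref{soe}? Corollary \ref{cor1} and Theorem
\ref{thm2} answer both, up to an additional error that enters the cost only
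through its logarithm.

\section{Main result}

\subsection{Main result}
Let $u=(u_1,\ldots,u_M)$ be continuous real functions on $[0,1]$. They form a
\emph{Chebyshev system} if $\det [u_i(t_j)]_{i,j=1}^M \ne 0$ whenever
$t_1<\cdots<t_M$. They are \emph{strictly totally positive} if all minors, of
all orders, of these matrices are positive. An example is $u_i(t)=e^{x_it}$ with
$x_1<\cdots<x_M$.

A \emph{rule} is a real measure $\nu$ with finite support, and we write
$\nu(f)=\int f\,d\nu$. The points of the support are its \emph{nodes}, and the
rule is \emph{positive} if it has no negative weight. Given real numbers
$a_i\le b_i$, we call $\nu$ \emph{admissible} if
\begin{equation} \label{adm}
a_i \le \nu(u_i) \le b_i, \quad \text{for} \quad i=1,\ldots,M.
\end{equation}
Set $h=2^{-L}$ and $G=\{0,h,2h,\ldots,1\}$. A \emph{cell} is an interval
$[jh,(j+1)h]$, and the \emph{size} of a rule on $G$ is the least number of cells
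that cover its nodes. A rule of size $m$ is \emph{collapsed} to a rule with at
most $m$ nodes by gathering the mass assigned to each of these cells at one
point of the cell.

A \emph{sample} is an evaluation of the vector $u(t)$ at one point, and a
\emph{round} is a batch of samples requested together. An \emph{operation} is an
exact arithmetic operation or comparison of real numbers.

\begin{theorem} \label{thm1}
Suppose that $2^L\ge M$, and that either
\begin{enumerate}
\item[\textup{(C)}] $u$ is a Chebyshev system and $a_i=b_i$ for all $i$, or
\item[\textup{(T)}] $u$ is strictly totally positive.
\end{enumerate}
The algorithm of \S\ref{algomain} decides whether there is a positive admissible
rule on $G$. If there is, it returns one of size $m\le\lceil M/2\rceil$, and
every admissible rule, with real weights and nodes anywhere in $[0,1]$, has at
least $m$ nodes. The algorithm takes at most $M^2L/4+2M$ samples in at most
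$ML/2+1$ rounds, and performs $\mathcal{O}(M^6L^2)$ operations, with an absolute
constant.
\end{theorem}

Theorem \ref{thm1} is proved in \S\ref{proofmain}. The regularity of $u$ matters
only for the choice of $L$. The next corollary makes this precise for
\eqref{gauss}.

\begin{corollary} \label{cor1}
Let $U$ be the span of a Chebyshev system of $2n$ functions, let $\mu$ be a
probability measure with a positive density, and let the integrals in
\eqref{gauss} be given. Write $\|f\|=\int|f|\,d\mu$, and set
$$
\omega(h)=\sup_{f\in U,\ \|f\|\le1}\ \sup_{|s-t|\le h}|f(s)-f(t)|, \qquad
W=\inf_{f\in U,\ f\ge1}\|f\|.
$$
If $2^L\ge2n$ and $\omega(h)\le1/2$, then $n^2L+4n$ samples and
$\mathcal{O}(n^6L^2)$ operations produce a positive rule $Q$ with at most $n$
nodes such that
$$
\Big|Q(f)-\int f\,d\mu\Big|\le W\omega(h)\|f\|, \quad \text{for all} \quad
f\in U.
$$
As $L\to\infty$, these rules converge weakly to the solution of \eqref{gauss}.
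\end{corollary}

The number $W$ is finite, and equals $1$ if $U$ contains the constants. If
$\omega(h)\le\Lambda h^\alpha$, then the error is at most $\varepsilon\|f\|$ as
soon as $L\ge\alpha^{-1}\log_2(\Lambda W/\varepsilon)$. The second corollary
concerns shortest rules.

\begin{corollary} \label{cor2}
Let $u$ be strictly totally positive, let the integrals $\int u_i\,d\mu$ against
a nonzero finite positive measure be given, and let
$0<\eta\le\varepsilon\le1$. Suppose that $2^L\ge M$, and that
$u_i(s)\le(1+\eta)u_i(t)$ for all $i$ whenever $|s-t|\le h$. At the cost stated
in Theorem \ref{thm1}, one obtains a positive rule that integrates every $u_i$
with relative error at most $\varepsilon+2\eta$. It has no more nodes than any
rule that does so with relative error at most $\varepsilon$.
\end{corollary}

Both corollaries are proved in \S\ref{proofcor}. For sums of exponentials we can
treat a continuum of integrands. A \emph{real sum of length $m$} is a function
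$\sum_{j=1}^m w_je^{-rt_j}$ with real $w_j$ and $t_j$.

\begin{theorem} \label{thm2}
Let $f(r)=\int_{[0,\infty)}e^{-rt}d\mu(t)$, where $\mu\ge0$ and $f(1/2)\le1$.
Let $R\ge2$ and $0<\eta\le1$. Measure errors in the maximum norm on $[1,R]$, and
count evaluations of $f$ and of the exponential function as operations.
\begin{enumerate}[\upshape(a)]
\item Let $\eta\le\varepsilon\le1$, and let $m_*$ be the least length of a real
sum with error at most $\varepsilon$. A sum with positive weights, length at
most $m_*$, and error at most $\varepsilon+\eta$ can be computed in a number of
operations polynomial in $m_*$ and $\log(R/\eta)$.
\item Let $E_m$ be the infimum of the errors of real sums of length $m$. A sum
of length at most $m$ and error at most $E_m+3\eta$ can be computed in a number
of operations polynomial in $m$ and $\log(R/\eta)$.
\end{enumerate}
\end{theorem}

The proof is in \S\ref{proofexp}. For $f(r)=1/(2r)$, the bound on $m_*$ from
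\cite{GMR} shows that the cost in (a) is polynomial in $\log(R/\eta)$ alone. Our
last result, proved in \S\ref{prooflower}, says that in the worst case the nodes
must be located one after another.

\begin{theorem} \label{thm3}
Consider a deterministic algorithm that takes at most $w$ samples per round.
Suppose that for every Chebyshev system of $2n$ functions, and every positive
rule $\nu$ with $n$ nodes in $G$, it finds the nodes to within $h$ from the
numbers $\nu(u_i)$. Then on some input it uses at least
$$
n\left\lfloor\frac{L-\log_2(16n^2wL)}{\log_2(w+1)}\right\rfloor
\quad \text{rounds.}
$$
\end{theorem}

\begin{remark}
On such inputs the algorithm of \S\ref{algomain} returns $\nu$ itself, since by
Lemma \ref{vd}(a) two positive rules on $G$ of size at most $n$ with the same
integrals coincide. Taking $w=n$ shows that its number of rounds is optimal up
to a factor $\mathcal{O}(\log(n+1))$, once $L$ exceeds a suitable multiple of
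$\log(n+1)$. Taking $w=1$ shows that $nL-\mathcal{O}(n\log(2nL))$ samples are
necessary. We have not closed the gap between this bound and $n^2L$.
\end{remark}

\section{Algorithm} \label{algomain}
\subsection{High level summary}
We keep a \emph{mesh} $S\subseteq G$ that contains $0$ and $1$. Its \emph{gaps}
are the open intervals between consecutive points. In each round we look for a
positive admissible rule on $S$ by an exchange method. Whether or not it
succeeds, the method marks at most $M/2$ gaps as active. We add their midpoints
to $S$ and repeat.

\subsection{Informal description}
Consider case (C) with $M=2n$. Suppose that $\nu$ is an exact positive rule
supported on the endpoints of $n$ gaps of $S$, and that $\nu^*\ne\nu$ solves
\eqref{gauss}. The difference $\nu-\nu^*$ annihilates a Chebyshev system, so its
weights alternate in sign along some $2n+1$ points. Only $n$ of them can be
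negative. Hence the nodes of $\nu^*$ separate $n+1$ nodes of $\nu$. Two of these
are the endpoints of one of the $n$ gaps, and that gap contains a node of
$\nu^*$.

We do not know which gap it is, so we bisect all $n$. Every round then halves
the gap around at least one of the $n$ unknown nodes, which suggests that $nL$
rounds suffice. To obtain a theorem we must compute $\nu$ efficiently, make
progress when $S$ carries no exact positive rule, and allow for tolerances. One
exchange method does all three.

\subsection{Detailed description} \label{detailed}
Let $V\subset\mathbb{R}^N$ be a subspace of dimension $d$, with $1\le d<N$. We
call $V$ a \emph{Haar space} if the only $v\in V$ that satisfies
$(-1)^jv_{y_j}\ge0$ along some $d+1$ indices $y_0<\cdots<y_d$ is $v=0$. In
particular, an element of $V$ with $d$ zero entries vanishes, so any $d$ entries
can be prescribed in exactly one way.

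We seek a vector in a given translate of $V$ that satisfies bounds
$p_y\le v_y\le q_y$, where $p_y\le q_y$ and either bound may be infinite. We say
that $v$ has a \emph{contact} of sign $+1$ at $y$ if $v_y\le p_y$, and one of
sign $-1$ if $v_y\ge q_y$. A \emph{reference} is an increasing sequence of
indices carrying contacts of alternating signs. The \emph{neighbors} of an index
outside the reference are the nearest members on its left and right, where these
exist.

\begin{algorithm} \label{exchange}
\textit{Input:} a vector $v$, and a reference of $d$ indices at which $v$ equals
the corresponding bounds. \textit{Output:} a vector in $v+V$, a reference, and
the label \emph{solved} or \emph{blocked}.
\begin{enumerate}[\quad 1:]
\item If $v$ satisfies all bounds, return \emph{solved}. Otherwise let $s$ be
the least index at which a bound is violated, and let $\tau$ be the sign of that
contact. Set $y=s$, with sign $\tau$.
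\item If a neighbor of $y$ has the same sign as $y$, replace it by $y$; this is
an \emph{exchange}. Otherwise add $y$ to the reference and return
\emph{blocked}.
\item Find $\phi\in V$ with $\phi_s=1$ that vanishes on the rest of the
reference.
\item Replace $v$ by $v+\theta\tau\phi$. Here $\theta\ge0$ is the largest step
for which $v_s$ does not pass the bound it violates, and every entry that
satisfied its bounds continues to do so.
\item If $v_s$ has reached its bound, go to line 1. Otherwise let $y$ be an
index that limited the step, with the sign of the limiting bound, and go to
line 2.
\end{enumerate}
\end{algorithm}

We apply this method to a mesh $S=\{t_1<\cdots<t_k\}$ with $k>M$. Let $\nu$ be a
rule on $S$ with weights $\nu_1,\ldots,\nu_k$. In case (T) we encode it as
\begin{equation} \label{encode}
v=\big((-1)^{k-1}\nu_k,\ldots,\nu_3,-\nu_2,\nu_1,\
\nu(u_1),\ldots,\nu(u_M)\big).
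\end{equation}
The space $V$ consists of all such vectors, and the bounds express $\nu_j\ge0$
and \eqref{adm}. We start from $\nu=0$, with the first $k$ entries as the
reference.

In case (C) we keep only the first $k$ entries of \eqref{encode}, with the
bounds $\nu_j\ge0$. The space $V$ corresponds to the rules with $\nu(u_i)=0$ for
all $i$. We start from the admissible rule on $t_1,\ldots,t_M$, whose weights
may have either sign, with the other $k-M$ entries as the reference.

In both cases $N-d=M$, and a contact at $t_j$ has sign $(-1)^{j-1}$ and means
that $\nu_j\le0$. We call this computation \emph{the run on $S$}. When it ends,
let $F$ be the set of mesh points that are not in the reference, and put
$$
c(t)=\#\big(F\cap[0,t]\big).
$$
Let $\sigma$ be the sign of the first member of the reference among the entries
$\nu(u_i)$. If there is no such member, let $\sigma$ be opposite to the sign of
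the last member of the reference. A gap is \emph{active} if
$(-1)^{c(t)}=\sigma$ on it.

\begin{algorithm} \label{bisect}
\textit{Input:} $u$, the bounds $a_i,b_i$, and $L$. \textit{Output:} a rule, or
the statement that $G$ carries no positive admissible rule.
\begin{enumerate}[\quad 1:]
\item Let $S$ be the coarsest uniform dyadic mesh with more than $M$ points.
\item Repeat $\lfloor M/2\rfloor L$ times: perform the run on $S$, and add to
$S$ the midpoint of each active gap that is longer than $h$.
\item Perform the run on $S$. If it is solved, return its rule. Otherwise report
that there is none.
\end{enumerate}
\end{algorithm}

\section{Proof of Main Result} \label{proofmain}
\subsection{Organization}
In \S\ref{prelim} we collect the facts about sign changes that we need. In
\S\ref{tech} we bound the number of exchanges and describe the result of a run.
Theorem \ref{thm1} follows in \S\ref{complete}, and the remaining results are
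proved in \S\ref{proofcor}--\S\ref{prooflower}.

\subsection{Preliminaries} \label{prelim}
For $\sigma=\pm1$ and $r\ge0$, we say that a rule \emph{has the pattern}
$(\sigma,r)$ if it has nodes $z_1<\cdots<z_r$ whose weights have the signs
$\sigma,-\sigma,\sigma,\ldots$ in turn. The first lemma is a form of the
variation diminishing property \cite{KarlinTP,KS}.

\begin{lemma} \label{vd}
Let $\delta$ be a nonzero rule.
\begin{enumerate}[\upshape(a)]
\item If $u$ is a Chebyshev system and $\delta(u_i)=0$ for all $i$, then
$\delta$ has a pattern of length $M+1$. In particular it has both patterns
$(\pm1,M)$.
\item If $u$ is strictly totally positive, $i_1<\cdots<i_r$, and
$\sigma(-1)^{j-1}\delta(u_{i_j})\ge0$ for all $j$, then $\delta$ has the pattern
$(\sigma,r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Any $M$ vectors $u(t)$ at distinct points are independent, so $\delta$ has
more than $M$ nodes. If the claim fails, the nodes can be divided into exactly
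$M$ consecutive blocks of constant sign. The integrals of $u$ against $|\delta|$
over these blocks are linearly dependent. But their determinant is a positive
combination of determinants $\det[u_i(t_j)]$ with $t_1<\cdots<t_M$, and by
continuity these all have the same sign. This is a contradiction.

(b) Divide the nodes into $l$ maximal blocks of constant sign, the first of sign
$\sigma'$. If the claim fails, then either $l<r$, or $l=r$ and
$\sigma'=-\sigma$. Let $A$ be the $r\times l$ matrix of integrals of $u_{i_j}$
against $|\delta|$ over the blocks. All its minors are positive, and it maps
$(\sigma',-\sigma',\ldots)$ to $(\delta(u_{i_j}))_j$. By Cramer's rule, the
inverse of any $l$ consecutive rows of $A$ has a first row with signs
$+,-,+,\ldots$. Using rows $1,\ldots,l$ gives $\sigma'=\sigma$, so $l<r$. Using
rows $2,\ldots,l+1$ then gives $\sigma'=-\sigma$, a contradiction.
\end{proof}

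\begin{lemma} \label{haar}
In both cases \textup{(C)} and \textup{(T)}, the space $V$ of
\S\ref{detailed} is a Haar space.
\end{lemma}

\begin{proof}
In case (T), consider a maximal minor of the $(k+M)\times k$ matrix of the map
\eqref{encode}. If its first row belongs to $t_j$, that row has the single entry
$(-1)^{j-1}$ in column $j$. Expanding along it contributes the factor $+1$, and
does not move the columns of smaller index. Repeating this leaves a minor of
$[u_i(t_j)]$, or the empty minor $1$. Thus all maximal minors are positive. It
follows that any $k+1$ entries of $v$ satisfy a linear relation with strictly
alternating coefficients. If these entries alternate weakly, they all vanish,
and so $v=0$.

In case (C), suppose that $v\in V$ alternates weakly at $k-M+1$ mesh points, and
let $z_1,\ldots,z_{M-1}$ be the others. The function
$g(t)=\det[u(z_1),\ldots,u(z_{M-1}),u(t)]$ vanishes only at the $z_i$ and
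changes sign across each of them. If $t_j<t_{j'}$ are consecutive points of
alternation, then $j'-j-1$ of the $z_i$ lie between them. In view of the signs in
\eqref{encode}, the products $\nu_jg(t_j)$ are therefore all nonnegative or all
nonpositive. Their sum is $\nu(g)=0$. So $\nu$ is supported on the $z_i$, which
forces $\nu=0$.
\end{proof}

\subsection{Technical Lemmas} \label{tech}
The first lemma makes no assumption of nondegeneracy. Steps of length zero are
allowed, and ties may be broken arbitrarily.

\begin{lemma} \label{count}
If $V$ is a Haar space, then Algorithm \ref{exchange} stops after at most
$2d(N-d)$ exchanges. If it returns solved, then $v$ satisfies all bounds, and
the reference has $d$ members with their original sequence of signs. If it
returns blocked, then $v$ violates a bound, and the reference has $d+1$ members.
\end{lemma}

\begin{proof}
An exchange preserves the order and the signs of the reference. Line 4 changes
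no member except $v_s$, which remains a contact. At line 1 every member equals
its bound, so $s$ is not yet a member. An index with two neighbors shares its
sign with one of them. Hence the algorithm is blocked only when $y$ extends the
alternation at one end, and at that time $v_s$ still violates its bound. This
proves the statements about the output.

We claim that every exchange moves a member strictly toward the current $s$
without passing it. This is clear when $y=s$. Suppose that $y$ was chosen in
line 5, and let $l$ be the number of members strictly between $s$ and $y$. The
nonzero vector $\phi$ cannot alternate weakly on the reference together with
$y$, so $\phi_y$ has sign $(-1)^l$. The entry $v_y$ moves in the direction
$\tau(-1)^l$, and so its contact has sign $-\tau(-1)^l$. The neighbor of $y$ on
the side of $s$ has sign $\tau(-1)^l$. Thus $y$ can only replace the neighbor
farther from $s$. This proves the claim, and shows that $s$ stays in the
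reference until we return to line 1.

An entry that satisfies its bounds continues to do so, and therefore $s$ never
decreases. Consider the $j$th member $y_j$. While $y_j>s$ it can move only to
the left. Once $y_j\le s$, this inequality persists, and $y_j$ can move only to
the right. Since $j\le y_j\le j+N-d$, it moves at most $2(N-d)$ times. Summing
over $j$ bounds the number of exchanges, and each pass through lines 3--5 is
preceded by an exchange.
\end{proof}

\begin{lemma} \label{gaps}
After a run on $S$, the following hold.
\begin{enumerate}[\upshape(a)]
\item $|F|\le M$, and $(-1)^{c(t)}=-\sigma$ for every $t\in S\setminus F$.
\item Both endpoints of an active gap lie in $F$, and no two active gaps share
an endpoint. In particular, at most $\lfloor M/2\rfloor$ gaps are active.
\item If the run is solved, then $\sigma=(-1)^{|F|-1}$, the rule is supported on
$F$, and every point of $F\setminus\{0\}$ is an endpoint of an active gap.
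\end{enumerate}
\end{lemma}

\begin{proof}
In case (C), $|F|$ is $M$ if the run is solved and $M-1$ if it is blocked. In
case (T), the number of entries $\nu(u_i)$ in the reference is $|F|$ if the run
is solved and $|F|+1$ if it is blocked. In all cases $|F|\le M$.

A member $t_j$ has sign $(-1)^{j-1}$, and in the order \eqref{encode} it is
followed by $j-1-c(t_j)$ members that are mesh points. Hence
$\sigma=(-1)^{j-1}(-1)^{j-c(t_j)}$, which proves (a). The function $c$ is
constant across a point outside $F$, and changes parity across a point of $F$.
This gives (b), and shows that every point of $F\cap(0,1)$ borders an active
gap.

In a solved run the last member has its initial sign, which is $(-1)^M$ in case
(C) and $+1$ in case (T). In both cases $\sigma=(-1)^{|F|-1}$ follows. If
$1\in F$, then $c=|F|-1$ on the last gap, so that gap is active. Finally, the
weights outside $F$ are both nonpositive and nonnegative.
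\end{proof}

We say that a rule \emph{respects} a run if it satisfies \eqref{adm} for all $i$
in case (C), and for those $i$ whose entry lies in the final reference in case
(T). Every admissible rule respects every run. We write $\nu\prec\nu'$ if the
rightmost node of $\nu'-\nu$ has positive weight. This is a total order on
rules.

\begin{lemma} \label{compare}
Let $\nu$ be the rule at the end of a run, and let $\nu'\ne\nu$ respect the run.
\begin{enumerate}[\upshape(a)]
\item The rule $\nu'-\nu$ has the pattern $(\sigma,|F|)$ if the run is solved,
and the pattern $(\sigma,|F|+1)$ if it is blocked.
\item If $\nu'$ is positive and has no node in an active gap, then the run is
solved and $\nu\prec\nu'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\delta=\nu'-\nu$. In case (C) the length of the pattern in (a) is $M$, and
Lemma \ref{vd}(a) applies. In case (T) the length is the number of entries
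$\nu(u_i)$ in the reference. At each of them $\delta(u_i)$ is zero or has the
sign of the contact, so Lemma \ref{vd}(b) applies.

For (b), we first show that $\delta$ does not have the pattern $(\sigma,|F|+1)$.
Let $z_1<z_2<\cdots$ form a pattern that starts with $\sigma$. We prove by
induction that $c(z_j)\ge j$. If $z_j\in F$, this is immediate. If
$z_j\notin F$, then the weight of $\nu$ at $z_j$ is at most zero, so that of
$\delta$ is positive, and $\sigma(-1)^{j-1}=1$. Moreover, $z_j$ lies in
$S\setminus F$ or in a gap that is not active, so
$$
(-1)^{c(z_j)}=-\sigma=(-1)^j.
$$
Together with $c(z_j)\ge j-1$, this gives $c(z_j)\ge j$. As $c\le|F|$, the
pattern has length at most $|F|$.

By (a), the run is solved and $\delta$ has the pattern $(\sigma,|F|)$. The sign
that would extend this pattern is $\sigma(-1)^{|F|}=-1$, by Lemma
\ref{gaps}(c). The rightmost node of $\delta$ therefore cannot have negative
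weight.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm1}} \label{complete}
A solved run yields a positive admissible rule on $G$. If no such rule exists,
then every run is blocked, and the algorithm answers correctly. Suppose from now
on that one exists.

For the analysis only, consider the run on the whole grid $G$, with rule $\nu^*$
and set $F^*$. No rule on $G$ has a node in a gap of $G$. By Lemmas \ref{count}
and \ref{compare}(b), this run is solved, and
\begin{equation} \label{lex}
\nu^*\preceq\nu', \quad \text{for every positive admissible rule $\nu'$ on $G$.}
\end{equation}
By Lemma \ref{gaps}, $F^*$ consists of disjoint pairs of adjacent grid points,
and possibly the point $0$. Thus $\nu^*$ has size
$m\le\lceil|F^*|/2\rceil\le\lceil M/2\rceil$.

Let $\nu'\ne\nu^*$ be any admissible rule. By Lemmas \ref{compare}(a) and
\ref{gaps}(c), $\nu'-\nu^*$ has at least $\lceil|F^*|/2\rceil$ positive weights.
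Since $\nu^*$ is positive, these occur at nodes of $\nu'$. So $\nu'$ has at
least $m$ nodes, and the same is trivially true of $\nu^*$.

We now show that Algorithm \ref{bisect} returns $\nu^*$. Suppose that a run on
$S$ ends with a rule $\nu\ne\nu^*$. Then $\nu^*$ has a node in an active gap of
$S$. Otherwise Lemma \ref{compare}(b) would show that $\nu$ is positive and
admissible with $\nu\prec\nu^*$, contrary to \eqref{lex}. This node is an
endpoint of an active gap $I$ of the run on $G$. The gap of $S$ in question
contains $I$ and is longer than $h$, so it is bisected.

There are at most $\lfloor M/2\rfloor$ choices of $I$, and the gap containing a
given $I$ can be bisected at most $L$ times. Hence one of the
$\lfloor M/2\rfloor L+1$ runs ends with $\nu^*$. From then on all nodes of
$\nu^*$ lie in $S$, so by the same argument every later run ends with $\nu^*$.
Such a run is solved, because $\nu^*$ violates no bound.

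It remains to count operations. The first mesh has at most $2M$ points, and each
round adds at most $M/2$, so $k\le M^2L/4+2M$ throughout. By Lemmas \ref{haar}
and \ref{count}, a run makes at most $2kM$ exchanges. The space $V$ is the
kernel of an explicit $M\times N$ matrix, and line 3 solves a system in the $M$
columns outside the reference. An exchange alters one of these columns, so the
inverse is updated in $\mathcal{O}(M^2)$ operations. The other lines involve
only $s$ and the $M$ entries outside the reference. The total is
$\mathcal{O}(ML\cdot kM\cdot M^2)=\mathcal{O}(M^6L^2)$. \qed

\subsection{Proof of Corollaries \ref{cor1} and \ref{cor2}} \label{proofcor}
In both proofs we collapse the rule of Theorem \ref{thm1}. A smallest cover by
cells is found by scanning the nodes from left to right.

\begin{proof}[Proof of Corollary \ref{cor1}]
Take $a_i=b_i=\int u_i\,d\mu$. If $G$ carried no positive admissible rule, then
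Farkas' lemma would give $f\in U$ with $f\ge0$ on $G$, $\|f\|=1$, and
$\int f\,d\mu<0$. But then $f\ge-\omega(h)$ on $[0,1]$, and
$$
\int f\,d\mu=1-2\int\max(-f,0)\,d\mu\ge1-2\omega(h)\ge0.
$$
So Theorem \ref{thm1} gives an exact positive rule of size at most $n$.

By Lemma \ref{vd}(a), the convex hull of $u([0,1])$ does not contain the origin.
Hence $U$ contains a strictly positive function, and $W<\infty$. An exact
positive rule has mass at most $W$. Collapsing moves this mass by at most $h$,
which gives the error bound.

Since $\omega(h)\to0$, every weak limit point of the rules $Q$ is an exact rule
with at most $n$ nodes. There is only one such rule, as any $2n$ vectors $u(t)$
are independent.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Take $a_i=(1-\varepsilon)\int u_i\,d\mu$ and
$b_i=(1+\varepsilon)\int u_i\,d\mu$. Moving the mass of a positive measure by at
most $h$ multiplies each integral by a factor between $(1+\eta)^{-1}$ and
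$1+\eta$. Rounding $\mu$ to $G$ therefore gives a positive admissible rule, and
Theorem \ref{thm1} applies. After collapsing, the relative error is at most
$(1+\varepsilon)(1+\eta)-1\le\varepsilon+2\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}} \label{proofexp}
We discretize both variables, and apply a second bisection to the variable $r$.

\subsubsection*{Discretization}
Choose an integer $T=\mathcal{O}(\log(4/\eta))$ and integers $L>J\ge1$ of size
$\mathcal{O}(\log(R/\eta))$ such that
$$
e^{-T/2}\le\eta/4, \qquad \Delta:=(R-1)2^{-J}\le\eta/2, \qquad
RT2^{-L}\le\eta/4.
$$
For $i\in X:=\{0,\ldots,2^J\}$, put $r_i=1+i\Delta$, and
$$
u_i(s)=e^{-r_iT(1-s)}, \qquad a_i=f(r_i)-\varepsilon, \qquad
b_i=f(r_i)+\varepsilon.
$$
A rule in the variable $s$ is a real sum with exponents $t=T(1-s)$. These
functions are strictly totally positive on the whole real line. So Lemma
\ref{compare}(a), and with it the lower bound in Theorem \ref{thm1}, holds for
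competing sums with arbitrary real exponents.

Discard the part of $\mu$ beyond $T$, and round the remaining exponents up to
multiples of $T2^{-L}$. This gives a positive rule $\mu_0$ on $G$ with error at
most $e^{-T/2}+RT2^{-L}<\varepsilon$. For every nonempty $X'\subseteq X$,
Theorem \ref{thm1} applied to the constraints in $X'$ therefore yields a rule
$\nu_{X'}$. It has size at most $m_*$, and hence at most $2m_*$ nodes.

Suppose that $\nu_{X'}$ satisfies all constraints in $X$, and let $g$ be the
corresponding sum. Both $f$ and $g$ are nonincreasing. Also $|f'|\le1$ on
$[1,R]$, because $te^{-t/2}\le1$. Thus $|f-g|\le\varepsilon+\Delta$ on $[1,R]$.
Collapsing each cell to its larger exponent changes $g$ by at most
$RT2^{-L}g(1)\le\eta/2$. The resulting sum has the properties required in (a).

\subsubsection*{Finding the violated constraints}
Let the sum $g$ of a rule $\nu_{X'}$ have exponents $t_1,\ldots,t_k$, where
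$k\le2m_*$. For either choice of sign, put
$\psi_0(i)=f(r_i)-g(r_i)\pm\varepsilon$ for all integers $i\ge0$. Let
$z_1,\ldots,z_{2k+2}$ list each of the numbers
$1,e^{-t_1\Delta},\ldots,e^{-t_k\Delta}$ twice, and define
$$
\psi_l(i)=\psi_{l-1}(i+1)-z_l\psi_{l-1}(i).
$$
Each value costs $\mathcal{O}((k+1)^2)$ operations. These differences annihilate
$g$ and the constant, so
$$
\psi_{2k+2}(i)=\int e^{-r_it}\prod_{l=1}^{2k+2}(e^{-t\Delta}-z_l)\,d\mu(t)\ge0.
$$
The forward difference of $z_l^{-i}\psi_{l-1}(i)$ is $z_l^{-i-1}\psi_l(i)$.
Hence $\psi_{l-1}$ has at most one more sign change on $X$ than $\psi_l$, zeros
being ignored. In particular each $\psi_l$ has at most $2k+2$ sign changes.

Suppose that $X$ has been divided into at most $2k+3$ intervals on which
$\psi_l$ does not change sign. On each of them $z_l^{-i}\psi_{l-1}(i)$ is
monotone, so binary search finds where $\psi_{l-1}$ is negative, zero and
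positive. Merging the pieces from left to right gives such a division for
$\psi_{l-1}$. Descending from $l=2k+2$, we obtain the violated constraints as a
union of $\mathcal{O}(k+1)$ intervals of $X$, at a cost polynomial in $k$ and
$J$.

\subsubsection*{The second bisection}
Start with $X'=\{0,2^J\}$. Compute $\nu_{X'}$ and its violated constraints, and
stop if there are none. Otherwise add to $X'$ the midpoint of every gap of $X'$
that contains one, and repeat. No constraint in $X'$ is violated, so each
violated interval lies in a single gap. Thus each repetition adds
$\mathcal{O}(m_*+1)$ indices.

To bound the number of repetitions, consider the run on $G$ with all constraints
in $X$. It ends with $\nu_X$. Let $X^*$ be the set of constraints in its final
reference. If $X^*$ is not empty, then $\mu_0\ne\nu_X$, since $\mu_0$ satisfies
all constraints strictly. By Lemma \ref{compare}(a), $\mu_0-\nu_X$ then has at
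least $\lfloor|X^*|/2\rfloor$ negative weights, and these occur at nodes of
$\nu_X$. Therefore $|X^*|\le4m_*+1$.

By \eqref{lex} we have $\nu_{X'}\preceq\nu_X$. If $\nu_{X'}$ satisfies the
constraints in $X^*$, then Lemma \ref{compare}(b) gives $\nu_X\preceq\nu_{X'}$,
so the two rules are equal and we stop. Every other repetition thus bisects a
gap containing an element of $X^*$, which can happen at most $(4m_*+1)J$ times.
So $|X'|=\mathcal{O}((m_*+1)^2J)$ throughout, and (a) follows from Theorem
\ref{thm1}.

\subsubsection*{Prescribed length}
For a trial value $\varepsilon\in[\eta,1]$, run the method of (a) for the number
of operations that suffices when $m_*\le m$. Call the trial successful if it
returns a sum of length at most $m$. Every trial with $\varepsilon>E_m$
succeeds, and so does $\varepsilon=1$, for which $m_*=0$. Bisection gives a
successful $\varepsilon$ within $\eta$ of a value that is either $\eta$ or
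unsuccessful. Then $\varepsilon\le E_m+2\eta$, which proves (b). \qed

\subsection{Proof of Theorem \ref{thm3}} \label{prooflower}
Let $K$ be the integer part in the statement; we may assume that $K\ge1$. Put
$B=2nwL$. Divide $[0,1]$ into $nB$ equal intervals $I_{j,p}$, ordered
lexicographically, where $1\le j\le n$ and $1\le p\le B$. Let $I'_{j,p}$ be the
closed middle third of $I_{j,p}$, and let $\xi_{j,p}$ be its center. Fix a
smooth function $\chi_{j,p}$ supported in $I'_{j,p}$ that equals $1$ at
$\xi_{j,p}$.

\subsubsection*{The inputs}
Let $\gamma_0(x)=(1,x,\ldots,x^{2n-1})$. For indices $p_1=1,p_2,\ldots,p_n$ and
$\rho>0$, set
$$
\gamma(x)=\gamma_0(x)+\rho\sum_{j=1}^{n-1}\chi_{j,p_j}(x)
\big(\gamma_0(\xi_{j+1,1})-\gamma_0(\xi_{j+1,p_{j+1}})\big).
$$
The quotient of $\det[\gamma(x_1),\ldots,\gamma(x_{2n})]$ by the Vandermonde
determinant is a determinant of divided differences. It tends to $1$ uniformly
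as $\rho\to0$. We can therefore fix $\rho$ so that $\gamma$ is a Chebyshev
system for all of the finitely many choices of indices. By construction,
\begin{equation} \label{tele}
\sum_{j=1}^n\rho^j\gamma(\xi_{j,p_j})=\sum_{j=1}^n\rho^j\gamma_0(\xi_{j,1}).
\end{equation}

We take $u=\gamma\circ\varphi$, where $\varphi$ is an increasing homeomorphism
that maps each $I_{j,p}$ onto itself. The rule $\nu$ has weights $\rho^j$ at the
points $\varphi^{-1}(\xi_{j,p_j})$. By \eqref{tele}, the numbers $\nu(u_i)$
depend neither on $\varphi$ nor on the indices. An adversary may therefore
choose these while the algorithm runs.

\subsubsection*{The adversary}
In each $I_{j,p}$ the adversary keeps an open interval that contains no sample,
called the window. Initially it is the whole interior. The samples of one round
cut a window into at most $w+1$ pieces, and the longest piece becomes the new
window. Samples in $I_{j,p}$ to the left of the window are assigned values of
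$\varphi$ to the left of $I'_{j,p}$, and similarly on the right. This can be
done while keeping $\varphi$ strictly increasing. The answer to such a sample
$t$ is $\gamma_0(\varphi(t))$, which is correct for all choices of the indices.

Divide the first $nK$ rounds into $n$ stages of $K$ rounds. At the end of stage
$j<n$, the adversary picks a grid point in the window of $I_{j,p_j}$, and
completes $\varphi$ on $I_{j,p_j}$ so that this point is mapped to
$\xi_{j,p_j}$. It also picks $p_{j+1}$ such that the interior of
$I_{j+1,p_{j+1}}$ has not been sampled, which is possible since $B>nKw$. This
determines $u$ on $I_{j,p_j}$, and later samples there are answered accordingly.

The interval $I_{j,p_j}$ is untouched when stage $j$ begins. At the end of that
stage its window has length at least
$$
(nB)^{-1}(w+1)^{-K}\ge8h,
$$
so the required grid point exists. After $nK$ rounds, the window of $I_{n,p_n}$
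contains two grid points more than $2h$ apart. Either can be made the last node,
consistently with all answers given. The algorithm cannot yet have located that
node to within $h$. \qed

\section{Implementation details}

\subsection{Rational data}
Our operation counts refer to exact arithmetic. Apart from the comparison with
rules whose nodes lie off the grid, the proof of Theorem \ref{thm1} uses only
the signs of determinants at points of $G$. Moreover, every iterate of Algorithm
\ref{exchange} equals its bounds at $d$ indices: either the reference, or the
reference with $s$ replaced by the index that limited the step. Each iterate
thus solves a linear system of order $M$ formed from the data. If the samples
and bounds are rational numbers with at most $\beta$ bits, then Algorithm
\ref{bisect} runs in a number of bit operations polynomial in $M$, $L$ and
$\beta$.

For example, suppose in case (C) that $|u_i|\le1$, and that
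$$
|\det[u_i(t_j)]|\ge\kappa\prod_{i<j}|t_j-t_i|
$$
for some $0<\kappa\le1$. Rounding the samples to
$\mathcal{O}(M^2L+\log\kappa^{-1})$ bits then preserves the signs of all these
determinants on $G$, and the algorithm applies to the rounded data.

\subsection{Limitations}
We have not analyzed the algorithm in floating point arithmetic, and we report
no experiments. The bound $\mathcal{O}(M^6L^2)$ is a worst case guarantee, and
we do not claim that the method is faster than the procedure of \cite{BGR} where
that procedure converges. Our error bounds concern the integrals. How close the
computed nodes are to the exact ones for a given $L$ depends on the conditioning
of \eqref{gauss}.

\end{document}
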